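# The square root in Uzawa relaxation: optimal smoothing and two-grid factors for the Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the marker-and-cell discretization of the Stokes equations, the optimal smoothing factor of $\sigma$-Uzawa relaxation is $\sqrt{3/5}$ with Jacobi and $\sqrt{1/3}$ with mass-based velocity relaxation. Each is the square root of the factor for the Laplacian. We ask whether a better arrangement of the same work avoids the square root. We consider all block schemes built from the blocks of the Stokes operator and a scalar smoother $Q$, with mesh-independent constant coefficients and with both velocity components treated alike. Assume that the high-frequency symbol of $Q$ times the Laplacian fills a positive interval. If $Q$ is applied $k\ge1$ times to velocities and $j$ times to pressures, we prove that the best smoothing factor is exactly $\max\{\varepsilon_k,\sqrt{\varepsilon_{k+j}}\}$, where $\varepsilon_n$ is the scalar Chebyshev factor of degree $n$. For the mass matrix, this gives the factor $1/\sqrt{17}\approx0.243$ at nearly the cost of inexact Braess–Sarazin relaxation, whose reported factor is $1/3$. We also show that an arbitrary Schur complement approximation with real symbol improves one mass-based Uzawa sweep only to $1/\sqrt5$. Finally, on periodic grids of size divisible by four and with the standard staggered transfers, we prove that $1/\sqrt3$ and $1/\sqrt{17}$ are the exact optimal two-grid convergence factors of block schemes with one and two applications of the mass matrix.

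## 1 Introduction

Block relaxation schemes for the Stokes equations are usually built around a smoother for the Laplacian and then tuned by local Fourier analysis (LFA) [12]. For the marker-and-cell (MAC) scheme, He and MacLachlan [9] optimized distributive, Braess–Sarazin and $\sigma$-Uzawa relaxation with a Jacobi smoother. He [7] replaced Jacobi by the bilinear mass matrix, which was studied for the Laplacian in [6], and later treated coarsening by three [8]. The scalar smoothing factors in these three settings are $3/5$, $1/3$ and $17/47$. Distributive and Braess–Sarazin relaxation reproduce these values. For $\sigma$-Uzawa relaxation, three separate case analyses give their square roots.

Square roots also occur in upper bounds for Uzawa methods with symmetric velocity iterations; see Bramble, Pasciak and Vassilev [3] and, for smoothing factors, Gaspar, Notay, Oosterlee and Rodrigo [5]. An analogous optimal rate appears for time-invariant gradient methods that track a moving minimizer [13]. Chebyshev smoothing is classical [1] and has been used inside block smoothers for the Stokes equations [10]. Parameters of given Stokes smoothers have been optimized numerically for two-grid performance [4], and sweep-dependent smoothers have been fitted by least squares [11].

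The optimal values in [7, 8, 9] each concern one family with at most three parameters. They leave open whether the square root is a defect of that family. We therefore ask: *what is the best factor that any block scheme can achieve with a given number of applications of the scalar smoother?* We answer this for the class in Definition 2.1.

- The optimal smoothing factor is $\max\{\varepsilon_k,\sqrt{\varepsilon_{k+j}}\}$ (Theorem 3.2). The mass-based Uzawa and distributive schemes of [7] are thus optimal for their type. The inexact Braess–Sarazin scheme is not.
- Outside this class, a frequency-dependent Schur complement approximation in one Uzawa sweep changes the optimum from $\sqrt{\varepsilon_1}$ to $\sqrt{\varepsilon_1/(2-\varepsilon_1)}$, so the square root persists (Theorem 3.3).
- For one or two applications of the mass matrix, the optimum also holds for the actual two-grid method on a periodic grid, with the transfers of [7] (Theorem 4.1). For one application, this proves the agreement between smoothing and two-grid factors measured in [7]. For two, it improves the value $1/3$ found there to $1/\sqrt{17}$.

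Section 2 introduces the discretization and the schemes. Section 3 contains the smoothing analysis, and Section 4 the two-grid analysis and a cost comparison. Conclusions are given in Section 5.

## 2 Discretization and relaxation schemes

On a uniform two-dimensional grid of mesh size $h$, the MAC scheme reads

$$
\mathcal L\begin{pmatrix}\boldsymbol u\\p\end{pmatrix}
=\begin{pmatrix}A&B^T\\B&0\end{pmatrix}\begin{pmatrix}\boldsymbol u\\p\end{pmatrix}
=\begin{pmatrix}f_u\\f_p\end{pmatrix}.
$$

Here $B$ is the negative discrete divergence, and $A$ applies the five-point Laplacian $A_s$ to both components of $\boldsymbol u=(u_1,u_2)$. We denote the residuals by $r_u$ and $r_p$, and symbols by tildes.

For an error $(\boldsymbol u,p)$, put

$$
e=B\boldsymbol u,\qquad \zeta=\operatorname{curl}\boldsymbol u=\partial_xu_2-\partial_yu_1,\qquad w=p+e .
$$

Since $A=B^TB+\operatorname{curl}^T\operatorname{curl}$, we have

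$$
-r_u=B^Tw+\operatorname{curl}^T\zeta,\qquad -r_p=e. \tag{2.1}
$$

At every nonzero frequency, $(w,p,\zeta)$ determines the error. We call an error *irrotational* if $\zeta=0$, and *solenoidal* if $w=p=0$.

### 2.1 Relaxation schemes

Let $Q$ be a constant-coefficient scalar approximation of $A_s^{-1}$, with the same stencil on all staggered grids. Our main example is the mass matrix

$$
Q=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}. \tag{2.2}
$$

**Block schemes.** We record how a grid function scales with $h$ by a weight. The residuals $r_u$ and $r_p$ have weights $1$ and $0$.

**Definition 2.1.** A *block scheme of type $(k,j)$* computes a velocity correction of weight $-1$ and a pressure correction of weight $0$ from $(r_u,r_p)$ by finitely many of the following operations:

1. forming a linear combination, with fixed real coefficients, of velocity fields of equal weight or of pressure fields of equal weight;
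2. applying $B$ or $B^T$, which raises the weight by $1$, or $A$, which raises it by $2$;
3. applying $Q$, which lowers the weight by $2$, at most $k$ times to a velocity field and at most $j$ times to a pressure field.

The weights ensure that $h$ enters only through $A$, $B$ and $Q$. Without them, multiplication by $h^2$ would be a second, uncounted smoother. Intermediate results may be reused freely. Types add under composition, so several sweeps with different parameters, or with momentum, form a single block scheme.

As written in [7], $\sigma$-Uzawa relaxation ($Q$-$\sigma$-Uzawa) has type $(1,0)$, distributive relaxation ($Q$-DR) has type $(1,1)$, and inexact Braess–Sarazin relaxation ($Q$-IBSR) has type $(2,0)$. Exact Braess–Sarazin relaxation needs a global solve and is not a block scheme in this sense.

**Uzawa relaxation.** For a constant-coefficient scalar operator $Z$, consider

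$$
\boldsymbol u\leftarrow\boldsymbol u+Z(f_u-A\boldsymbol u-B^Tp),\qquad p\leftarrow p+\sigma(B\boldsymbol u-f_p). \tag{2.3}
$$

Let $q=1-\widetilde Z\widetilde A_s$ be the error symbol of the scalar iteration. By (2.1), the first step multiplies $w$ and $\zeta$ by $q$. With $v=qw$, the whole sweep gives

$$
w'=(1+\sigma)v-\sigma p,\qquad p'=\sigma v+(1-\sigma)p,\qquad \zeta'=q\zeta . \tag{2.4}
$$

## 3 Smoothing analysis

The smoothing factor $\mu$ is the supremum, over the high frequencies, of the spectral radius of the error symbol. For standard coarsening, the high frequencies are $[-\frac\pi2,\frac{3\pi}2)^2\setminus[-\frac\pi2,\frac\pi2)^2$.

We assume that $m=\widetilde Q\widetilde A_s$ is real and that the closure of its range over the high frequencies is an interval $[\eta_1,\eta_2]$, with $0<\eta_1<\eta_2$. Theorems 3.2 and 3.3 use no other property of $Q$ or of the coarsening. With the Chebyshev polynomials $T_n$, define

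$$
\varepsilon_n=T_n\Big(\frac{\eta_2+\eta_1}{\eta_2-\eta_1}\Big)^{-1},\qquad
q_n(m)=\varepsilon_nT_n\Big(\frac{\eta_2+\eta_1-2m}{\eta_2-\eta_1}\Big).
$$

By Chebyshev's theorem, every polynomial of degree at most $n$ with value $1$ at $0$ has maximum modulus at least $\varepsilon_n$ on $[\eta_1,\eta_2]$, and $q_n$ attains this bound. For (2.2) and standard coarsening, $[\eta_1,\eta_2]=[\frac89,\frac{16}9]$ by [6]. Then $\varepsilon_1=\frac13$, $\varepsilon_2=\frac1{17}$ and $\varepsilon_3=\frac1{99}$.

### 3.1 Uzawa relaxation with a given scalar smoother

**Theorem 3.1.** *Let $q$ be a real or complex symbol with high-frequency supremum $\sup|q|=\varepsilon\in(0,1)$. Then (2.3) has $\mu\ge\sqrt\varepsilon$ for every $\sigma$. Equality holds for $\sigma=(1-\varepsilon)/(1+\varepsilon)$.*

*Proof.* The map $(w,p)\mapsto(w',p')$ has determinant $q$, which gives the lower bound. For the stated $\sigma$, expanding (2.4) gives

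$$
\varepsilon|w'|^2+|p'|^2=|v|^2+\varepsilon|p|^2. \tag{3.1}
$$

If $|q|\le\varepsilon$, the right side is at most $\varepsilon(\varepsilon|w|^2+|p|^2)$. The remaining eigenvalue is $q$, and $|q|\le\sqrt\varepsilon$. ∎

**Remark 3.1.** No symmetry is needed. Two forward lexicographic Gauss–Seidel sweeps have $\varepsilon=1/4$, so $\sigma=3/5$ gives $\mu=1/2$. This is the value obtained in [5] with a symmetric sweep.

We write $\mathrm U_k$ for (2.3) with $q=q_k(m)$ and $\sigma=(1-\varepsilon_k)/(1+\varepsilon_k)$. This scheme has type $(k,0)$ and $\mu=\sqrt{\varepsilon_k}$. For the mass matrix, $\mathrm U_1$ is $Q$-$\sigma$-Uzawa with the optimal parameters $\omega_U=1$, $\alpha_U=\frac43$, $\sigma=\frac12$ of [7]. The scheme $\mathrm U_2$ is

$$
\begin{aligned}
\boldsymbol u&\leftarrow\boldsymbol u+\tfrac{9(6-\sqrt2)}{68}\,Q(f_u-A\boldsymbol u-B^Tp),\\
\boldsymbol u&\leftarrow\boldsymbol u+\tfrac{9(6+\sqrt2)}{68}\,Q(f_u-A\boldsymbol u-B^Tp),\\
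p&\leftarrow p+\tfrac89(B\boldsymbol u-f_p).
\end{aligned} \tag{3.2}
$$

### 3.2 General block schemes

Each application of $Q$ acts on only one of the two irrotational degrees of freedom. This limits the degree of a determinant.

**Lemma 3.1.** *A block scheme of type $(k,j)$ multiplies solenoidal modes by a polynomial in $m$ of degree at most $k$. On irrotational modes it acts by a $2\times2$ matrix $G(m)$ depending only on $m$, and $\det G$ is a polynomial of degree at most $k+j$. Both polynomials equal $1$ at $m=0$.*

*Proof.* Put $\lambda=\widetilde A_s^{1/2}$ and write $\widetilde{B^T}=\lambda\boldsymbol n$ with $|\boldsymbol n|=1$. For an irrotational error, every pressure field of weight $i$ in the computation is $\lambda^i$ times a linear form in $(e,p)$. Every velocity field of weight $i$ is $\lambda^i\boldsymbol n$ times such a form. The operators $A$, $B$ and $B^T$ leave the form unchanged, and $Q$ multiplies it by $m$. This defines $G(m)$.

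Now give each occurrence of $Q$ its own variable $m_\nu$, and fix all variables but one. The input of that occurrence is a single linear form which does not depend on $m_\nu$. Hence $G=G_0+m_\nu G_1$ with $\operatorname{rank}G_1\le1$, and $\det G$ is affine in $m_\nu$. Setting all variables equal to $m$ gives the degree bound.

If all $m_\nu$ vanish, then all fields of negative weight vanish, and all pressure fields of weight $0$ are multiples of $r_p$. Thus $e$ is unchanged and $p$ changes by a multiple of $e$. It follows that $\det G(0)=1$.

For a solenoidal error, all pressure fields vanish. Only the $k$ velocity applications contribute factors of $m$, and the correction is again zero when $m=0$. ∎

**Theorem 3.2.** *For $k\ge1$ and $j\ge0$, the smallest smoothing factor of a block scheme of type $(k,j)$ is*

$$
\mu_{\rm opt}(k,j)=\max\big\{\varepsilon_k,\sqrt{\varepsilon_{k+j}}\big\}.
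$$

*Proof.* The lower bound follows from Lemma 3.1 and Chebyshev's theorem, because the spectral radius of $G$ is at least $|\det G|^{1/2}$.

To attain it, put $N=k+j$, $F_n=1-q_n$ and $\tau=F_k'(0)/F_N'(0)>0$. Write

$$
F_k=\sum_{i=1}^ka_im^i,\qquad \tau F_N-F_k=\sum_{i=2}^Nb_im^i .
$$

The fields $\boldsymbol y_i=(QA)^{i-1}Qr_u$, $1\le i\le k$, cost $k$ velocity applications. They satisfy $B\boldsymbol y_i=-m^iw$. Set $\phi=0$ if $j=0$, and otherwise

$$
\phi=Q\Big(\sum_{i=1}^kb_{i+1}B\boldsymbol y_i+\sum_{i=1}^{j-1}b_{k+1+i}(BB^TQ)^iB\boldsymbol y_k\Big).
$$

This costs $j$ pressure applications. With $\sigma=(1-\varepsilon_N)/(1+\varepsilon_N)$, take

$$
\delta\boldsymbol u=\sum_{i=1}^ka_i\boldsymbol y_i+B^T\phi,\qquad
\delta p=\frac{1+\sigma-\tau}{\tau}B\delta\boldsymbol u-\frac\sigma\tau r_p .
$$

Solenoidal modes are multiplied by $q_k$. On irrotational modes, $B\delta\boldsymbol u=-\tau F_Nw$, and therefore

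$$
\operatorname{tr}G=2-(1+\sigma)F_N,\qquad \det(I-G)=\sigma F_N .
$$

These are also the values for the $(w,p)$ block of (2.4) with $q=q_N$. The two matrices have the same eigenvalues, so Theorem 3.1 bounds those of $G$ by $\sqrt{\varepsilon_N}$. ∎

For $(k,j)=(1,0)$, we recover the Uzawa factors of [7, 8, 9] and see that they are optimal among all schemes of that type. For the mass matrix,

$$
\mu_{\rm opt}(1,1)=\frac13,\qquad \mu_{\rm opt}(2,0)=\frac1{\sqrt{17}},\qquad \mu_{\rm opt}(2,1)=\frac1{\sqrt{99}}.
$$

**Remark 3.2.** Suppose that a scheme may treat $u_1$ and $u_2$ differently, using $\partial_x$, $\partial_y$ and $N$ scalar applications of (2.2), subject to the same weight rule. On the diagonal $\theta_1=\theta_2\in[\frac\pi2,\pi]$, the two differences have equal symbols and $m$ covers $[\frac89,\frac{16}9]$. The proof of Lemma 3.1 then applies to the full $3\times3$ determinant and gives $\mu\ge T_N(3)^{-1/3}$. Our scheme of type $(k,k)$ has $N=3k$ and $\mu=1/T_k(3)$. Since $T_{3k}(3)\le4T_k(3)^3$, it is optimal in this larger class up to a factor $4^{1/3}$. We do not determine the exact optimum there.

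### 3.3 Arbitrary Schur complement approximations

One might instead blame the square root on the choice $D=\sigma^{-1}I$ in the general Uzawa correction

$$
\omega_U\begin{pmatrix}\alpha_UQ^{-1}&0\\B&-D\end{pmatrix}^{-1}\begin{pmatrix}r_u\\r_p\end{pmatrix}. \tag{3.3}
$$

We now allow any $D$ with real nonzero symbol, regardless of its cost.

**Theorem 3.3.** *The minimum of the smoothing factor of (3.3), over nonzero real $\alpha_U,\omega_U$ and all such $D$, is*

$$
\sqrt{\frac{\eta_2-\eta_1}{\eta_2+3\eta_1}}=\sqrt{\frac{\varepsilon_1}{2-\varepsilon_1}}.
$$

*For the mass matrix and standard coarsening, this is $1/\sqrt5$.*

*Proof.* Put $\sigma=1/\widetilde D$, $r=\omega_Um/\alpha_U$ and $X=1/\omega_U$. The solenoidal eigenvalue is $1-r$. The irrotational block has trace $\tau=2-(1+\sigma)r$, and its determinant $\delta$ satisfies $1-\tau+\delta=\sigma\omega_Ur$. Eliminating $\sigma$ gives

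$$
r=2-\tau-X(1-\tau+\delta). \tag{3.4}
$$

Suppose that $\mu\le\rho$ with $0<\rho<1$. Then $1-\rho\le r\le1+\rho$, and $(\tau,\delta)$ lies in the triangle with vertices $(\pm2\rho,\rho^2)$ and $(0,-\rho^2)$. By (3.4), $r$ lies between the smallest and the largest of

$$
r_\pm=2(1\mp\rho)-X(1\mp\rho)^2,\qquad r_0=2-X(1-\rho^2).
$$

All three decrease with $X$. Put $X_0=1/(1+\rho)$ and $X_1=(1+3\rho)/(1+\rho)^2$. On $[X_0,X_1]$, the largest is $r_0$. The smallest is positive, and it is $r_+$ for $X\le1$ and $r_-$ for $X\ge1$. The ratio of largest to smallest is monotone on each of these two subintervals. Its values at $X_0$, $1$ and $X_1$ are

$$
1+\frac{4\rho^2}{(1-\rho)(1+3\rho)},\qquad 1+\frac{2\rho^2}{1-\rho^2},\qquad 1+\frac{4\rho^2}{1-\rho^2}.
$$

Since $r_0(X_0)=1+\rho$ and $r_-(X_1)=1-\rho$, moving $X$ outside $[X_0,X_1]$ only shrinks the admissible range of $r$. Hence $\eta_2/\eta_1\le(1+3\rho^2)/(1-\rho^2)$, which is the lower bound.

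Conversely, choose $\rho$ to give equality. Take $X=X_1$, and choose $\alpha_U$ so that $r=1-\rho$ at $m=\eta_1$. Then $r$ ranges over $[r_-,r_0]\subset[1-\rho,1+\rho]$. For each $r$, select a point $(\tau,\delta)$ of the triangle satisfying (3.4), and define $\sigma$ by $\tau=2-(1+\sigma)r$. The irrotational block then has this trace and determinant. Moreover $\sigma>0$, because $1-\tau+\delta>0$. ∎

## 4 Two-grid analysis

From now on, $Q$ is the mass matrix (2.2), the grid is periodic with $n\times n$ cells, and $4$ divides $n$. Errors are taken modulo constants.

We use the transfers of [7]. The pressure is restricted by averaging four cells. Each velocity component is restricted with six points, using weights $\frac14(1,2,1)$ in its own direction and $\frac12(1,1)$ in the other. Prolongation is four times the transpose, and the coarse operator is obtained by rediscretization.

This is not a Galerkin method, and its coarse-grid correction couples irrotational and solenoidal errors. We will construct a norm that controls the coupling.

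### 4.1 Coarse-grid correction

By reflection symmetry, it suffices to consider base frequencies $\boldsymbol\theta\in[0,\frac\pi2]^2$. Assume $\boldsymbol\theta\ne0$ for now, and put

$$
x_l=\sin^2(\theta_l/2),\qquad s=x_1+x_2,\qquad d=x_2-x_1,\qquad y=(1-s)^2 .
$$

The four harmonics $\alpha=0,1,2,3$ correspond to

$$
(x_1^\alpha,x_2^\alpha)=(x_1,x_2),\quad(1-x_1,x_2),\quad(x_1,1-x_2),\quad(1-x_1,1-x_2).
$$

Define

$$
\vartheta=\frac{x_1(1-x_1)}{x_1(1-x_1)+x_2(1-x_2)},\qquad g=\sqrt{\vartheta(1-\vartheta)},
$$

$$
a=\vartheta x_2+(1-\vartheta)x_1,\qquad b=\vartheta(1-x_2)+(1-\vartheta)x_1,
$$

and three vectors in $\mathbb R^4$:

$$
\psi_\alpha=\sqrt{(1-x_1^\alpha)(1-x_2^\alpha)},\qquad \ell=(1-a,\,b,\,1-b,\,a)^T,\qquad \gamma=g\,(d,\,s-1,\,1-s,\,-d)^T.
$$

Note that $\|\psi\|=1$. For $z\in\mathbb C^4$, write $z_c=\psi^Tz$ and $z_\perp=z-z_c\psi$. We regard $w,p,\zeta$ as vectors of amplitudes on the four harmonics.

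**Lemma 4.1.** *With suitable signs of the Fourier modes, exact coarse-grid correction maps $(w,p,\zeta)$ to*

$$
\Big(w_\perp-(\gamma^T\zeta)\psi,\quad p_\perp-(\gamma^T\zeta)\psi,\quad (I-\ell\ell^T)\zeta-e_c\gamma\Big),\qquad e=w-p .
$$

*The restricted residual vanishes if $\zeta=0$ and $w_c=p_c=0$.*

*Proof.* Use the frequencies $\boldsymbol\theta-\pi(\nu_1,\nu_2)$ with $\nu_l\in\{0,1\}$. Multiply the modes for $u_1,u_2,p$ by $(-1)^{\nu_2}$, $(-1)^{\nu_1}$, $(-1)^{\nu_1+\nu_2}$, respectively. Put $s_l=(x_l^\alpha)^{1/2}$ and $c_l=(1-x_l^\alpha)^{1/2}$.

The fine differences then have symbols $\frac{2i}h\boldsymbol s$, with $\boldsymbol s=(s_1,s_2)$. The coarse differences have symbols $\frac{2i}h\boldsymbol s_H$, where $\boldsymbol s_H=(s_1c_1,s_2c_2)$ is independent of $\alpha$. Both transfers have symbol $\psi_\alpha\operatorname{diag}(c_1,c_2)$ for the velocity and $\psi_\alpha$ for the pressure.

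Let $\boldsymbol s^\perp=(s_2,-s_1)$. The first block of $\mathcal L$ applied to the error is $\frac{2i}h(w\boldsymbol s+\zeta\boldsymbol s^\perp)$. Direct calculation gives

$$
\operatorname{diag}(c_1,c_2)\boldsymbol s=\boldsymbol s_H,\qquad
\psi_\alpha\operatorname{diag}(c_1,c_2)\boldsymbol s^\perp=\gamma_\alpha\boldsymbol s_H+\ell_\alpha\boldsymbol s_H^\perp .
$$

Hence the coarse approximation of the error has

$$
e_H=e_c,\qquad w_H=w_c+\gamma^T\zeta,\qquad \zeta_H=\ell^T\zeta .
$$

By the transposed identities, its prolongation has $e=e_H\psi$, $w=w_H\psi$ and $\zeta=e_H\gamma+\zeta_H\ell$. Subtracting it proves the lemma. ∎

We will need

$$
a\le\frac s2,\qquad g^2d^2\le\frac14\min(s,1-s)^2,\qquad g^2y\le\min\Big\{\frac y4,\ b(1-b)\Big\}. \tag{4.1}
$$

The first bound holds because $a$ gives the larger weight to the smaller of $x_1,x_2$. The others follow from $g\le\frac12$, $0\le x_l\le\frac12$, and the fact that $g^2y$ is the variance of a distribution on $[0,1]$ with mean $b$.

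### 4.2 Estimates for the relaxation

Fix $k\in\{1,2\}$, and put $\varepsilon=\varepsilon_k$ and $\rho=\sqrt\varepsilon$. Let

$$
t_\alpha=3-\tfrac94m=3-(x_1^\alpha+x_2^\alpha)(3-2x_1^\alpha)(3-2x_2^\alpha).
$$

In this subsection, $q_\alpha=\varepsilon T_k(t_\alpha)$ denotes the scalar error symbol on harmonic $\alpha$, and $q=\operatorname{diag}(q_\alpha)$.

**Lemma 4.2.** *All $t_\alpha$ are at least $-1$, and*

$$
t_0\le3(1-s)(1-2s),\qquad -1+\tfrac{11}{12}y\le t_1,t_2\le0,\qquad 1-3s+s^3\le t_3\le1-3s+2s^2 .
$$

*In particular, $|q_\alpha|\le\varepsilon$, except possibly that $q_0>\varepsilon$. In that case $t_0>1$ and $s<\frac3{10}$.*

*Proof.* The bound $t_\alpha\ge-1$ is the arithmetic–geometric mean inequality for $2(x_1^\alpha+x_2^\alpha)$, $3-2x_1^\alpha$ and $3-2x_2^\alpha$. The bounds for $t_0$ and $t_3$ follow from $0\le4x_1x_2\le s^2$.

The function $t_1$ is convex in each variable on $[0,\frac12]^2$ and is nonpositive at the corners. Also,

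$$
-t_1=1-y-3d^2+d^3-dy\le1-y+\frac{y^2}{12}\le1-\frac{11}{12}y .
$$

The case of $t_2$ is symmetric. ∎

The next lemma controls the irrotational part.

**Lemma 4.3.** *For $w\in\mathbb C^4$, let $v=qw$ and $z=v_c-w_c$. Then*

$$
\|v_\perp\|^2+\frac{\varepsilon}{1+\varepsilon}|z|^2\le\varepsilon^2\|w_\perp\|^2+\varepsilon(1+\varepsilon)|w_c|^2 .
$$

*Proof.* Put $J=v_c+\varepsilon w_c=\sum_\alpha\psi_\alpha(q_\alpha+\varepsilon)w_\alpha$. On expanding, the assertion becomes

$$
\sum_\alpha(\varepsilon^2-q_\alpha^2)|w_\alpha|^2\ge-\frac{|J|^2}{1+\varepsilon}. \tag{4.2}
$$

This is clear if $q_0\le\varepsilon$. Assume therefore that $q_0>\varepsilon$, so $0<s<\frac3{10}$. We first show that

$$
\sum_\alpha\frac{\psi_\alpha^2}{q_\alpha-\varepsilon}\ge\frac12. \tag{4.3}
$$

Equivalently, $\sum_\alpha\psi_\alpha^2/(t_\alpha^k-1)$ must be at least $\frac16$ for $k=1$ and at least $\frac1{17}$ for $k=2$.

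By Lemma 4.2, $1-t_\alpha^k\ge0.69$ for $\alpha=1,2$, and $1-t_3^k\ge2.4s$. Since $\psi_1^2+\psi_2^2\le s$ and $\psi_3^2\le s^2/4$,

$$
\sum_{\alpha\ge1}\frac{\psi_\alpha^2}{1-t_\alpha^k}\le\frac{s}{0.69}+\frac s{9.6}\le\frac85s .
$$

For $\alpha=0$, the bound $\psi_0^2\ge1-s$ gives

$$
\frac{\psi_0^2}{t_0^k-1}\ge\frac1{3^k(1-s)^{k-1}(1-2s)^k-1}.
$$

For $k=1$, the right side is $1/(2-6s)\ge\frac12+\frac32s\ge\frac16+\frac85s$.

For $k=2$, the denominator is $8-45s+72s^2-36s^3\le2(2-5s)^2$. The arithmetic–geometric mean inequality gives

$$
\Big(\frac1{17}+\frac85s\Big)2(2-5s)^2\le\frac8{25}\Big(\frac38+10s\Big)(2-5s)^2\le\frac8{25}\Big(\frac{35}{24}\Big)^3<1 .
$$

This proves (4.3).

We finish with the argument behind Aczél's inequality [2]. Let

$$
\varphi_\alpha=\psi_\alpha^2\frac{\varepsilon+q_\alpha}{|\varepsilon-q_\alpha|},\qquad
\Sigma=\sum_{\alpha\ge1}(\varepsilon^2-q_\alpha^2)|w_\alpha|^2 .
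$$

By (4.3), $\varphi_0\ge1+\varepsilon+\sum_{\alpha\ge1}\varphi_\alpha$. Two applications of the Cauchy–Schwarz inequality give

$$
\psi_0(q_0+\varepsilon)|w_0|\le|J|+\Big(\sum_{\alpha\ge1}\varphi_\alpha\Big)^{1/2}\Sigma^{1/2}
\le\varphi_0^{1/2}\Big(\frac{|J|^2}{1+\varepsilon}+\Sigma\Big)^{1/2}.
$$

Squaring and dividing by $\varphi_0$ yields (4.2). ∎

For the vorticity, we use the norm $\|\zeta\|_N^2=\sum_\alpha n_\alpha|\zeta_\alpha|^2$, with $N=\operatorname{diag}(n_\alpha)$ and

$$
n_0=\max(\varepsilon,q_0),\qquad n_3=\varepsilon,\qquad
n_1=n_2=\begin{cases}\varepsilon/(1+\frac{11}{12}y),&k=1,\\ \varepsilon,&k=2.\end{cases}
$$

Lemma 4.2 shows that $n_\alpha\ge|q_\alpha|$.

**Lemma 4.4.** *For all $\zeta\in\mathbb C^4$ and $z\in\mathbb C$,*

$$
\|(I-\ell\ell^T)q\zeta-z\gamma\|_N^2+(1+\varepsilon)|\gamma^Tq\zeta|^2\le\varepsilon\|\zeta\|_N^2+\frac{\varepsilon}{1+\varepsilon}|z|^2 .
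$$

*Proof.* Let

$$
Y=\begin{pmatrix}I-\ell\ell^T&-\gamma\\-\gamma^T&0\end{pmatrix},\qquad W=\operatorname{diag}(N,1+\varepsilon).
$$

The left side is $\|W^{1/2}Y(q\zeta,z)^T\|^2$. Since $n_\alpha\ge|q_\alpha|$, it suffices to prove $\|W^{1/2}YW^{1/2}\|\le\rho$, that is, $\pm Y\le\rho W^{-1}$. Taking a Schur complement, we need

$$
\rho N^{-1}\mp(I-\ell\ell^T)-\beta\gamma\gamma^T\ge0,\qquad \beta=\frac{1+\varepsilon}{\rho}. \tag{4.4}
$$

*Step 1: eliminating the harmonics $1$ and $2$.* Put $R=1/\rho$ and $R_\alpha=\rho/n_\alpha$. For $\xi\in\mathbb R^4$, write $\ell^T\xi=\Lambda+M$ and $\gamma^T\xi=\Delta+\Gamma$, where

$$
\begin{aligned}
\Lambda&=(1-a)\xi_0+a\xi_3,& M&=b\xi_1+(1-b)\xi_2,\\
\Delta&=gd(\xi_0-\xi_3),& \Gamma&=g(1-s)(\xi_2-\xi_1).
\end{aligned}
$$

We have the identity

$$
\xi_1^2+\xi_2^2=M^2+2b(1-b)(\xi_1-\xi_2)^2+\big((1-b)\xi_1+b\xi_2\big)^2 .
$$

With (4.1), it gives $M^2+2\Gamma^2\le\xi_1^2+\xi_2^2$. Also $2\Gamma^2\le y(\xi_1^2+\xi_2^2)$. Therefore

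$$
(R_1\mp1)(\xi_1^2+\xi_2^2)\ge(R\mp1)M^2+H\Gamma^2,
$$

where $H=2(R-1)+\frac{11}6R$ for $k=1$ and $H=2(R-1)$ for $k=2$. In both cases $H>\beta$, and

$$
\beta(\Delta+\Gamma)^2\le H\Gamma^2+K\Delta^2,\qquad K=\frac{\beta H}{H-\beta}\le\begin{cases}4.6,&k=1,\\14.6,&k=2.\end{cases}
$$

For the upper sign in (4.4), use

$$
(R-1)M^2+(\Lambda+M)^2\ge(1-\rho)\Lambda^2,\qquad \Lambda^2\ge(1-a)\xi_0^2-a(\xi_0-\xi_3)^2 .
$$

For the lower sign, use

$$
(R+1)M^2-(\Lambda+M)^2\ge-(1+\rho)\Lambda^2,\qquad \Lambda^2\le\xi_0^2+\xi_3^2 .
$$

For either sign, the quadratic form in (4.4) is then at least

$$
V\xi_0^2+(R-1)\xi_3^2-X(\xi_0-\xi_3)^2,
$$

where $V=R_0-\rho-(1-\rho)a$ and $X=Kg^2d^2+(1-\rho)a$. It remains to show that

$$
V>0,\qquad \frac XV+\frac X{R-1}\le1. \tag{4.5}
$$

*Step 2: verifying (4.5).* We have $R-1\ge0.73$ for $k=1$ and $R-1\ge3.12$ for $k=2$.

If $s\ge\frac3{10}$, then $R_0=R$. The upper bound for $X$ supplied by (4.1) is increasing on $[0,\frac12]$ and convex on $[\frac12,1]$, and it is largest at $s=\frac12$.

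If $0<s<\frac3{10}$, then $1/n_0\ge(1+3s+7s^2)^k$. When $n_0=\varepsilon$, this follows from $1+3s+7s^2\le3$. Otherwise $1<t_0\le3$, and it follows from

$$
q_0\le(t_0/3)^k\le\big((1-s)(1-2s)\big)^k .
$$

Together with (4.1), these facts give the following bounds.

| Case | $X\le$ | $V\ge$ | $\frac XV+\frac X{R-1}\le$ |
|---|---|---|---|
| $k=1$, $s\ge0.3$ | $0.394$ | $0.94$ | $0.96$ |
| $k=2$, $s\ge0.3$ | $1.11$ | $3.5$ | $0.68$ |
| $k=1$, $s<0.3$ | $0.22s+1.15s^2$ | $1.5s+4s^2$ | $0.29+0.24$ |
| $k=2$, $s<0.3$ | $0.38s+3.65s^2$ | $1.07s+5.5s^2$ | $0.67+0.15$ |

This proves (4.5). ∎

### 4.3 The optimal convergence factor

**Theorem 4.1.** *Consider the periodic $n\times n$ grid with $4\mid n$, the mass matrix (2.2), and the transfers above. Let $k\in\{1,2\}$.*

1. *The two-grid method with one sweep of $\mathrm U_k$ has spectral radius exactly $\sqrt{\varepsilon_k}$. This is $1/\sqrt3$ for $k=1$ and $1/\sqrt{17}$ for $k=2$.*
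2. *Suppose that the pre- and post-relaxation of a multigrid cycle on this grid are block schemes that together apply $Q$ at most $k$ times, to velocities or to pressures. Let the coarse-grid correction be any linear function of the restricted residual. Then the cycle has spectral radius at least $\sqrt{\varepsilon_k}$.*

*Proof.* We begin with part 2. The restricted residual vanishes on the modes $(\pi,\pi)$ and $(\pi,0)$, where $m=\frac89$ and $m=\frac43$.

At $\boldsymbol\theta=(\frac\pi2,\frac\pi2)$, all four harmonics have $m=\frac{16}9$. By Lemma 3.1, the subspace $\zeta=0$, $w_c=p_c=0$ is therefore invariant under relaxation. By Lemma 4.1, the restricted residual vanishes on it.

Thus the spectrum of the cycle contains that of $G(m)$ at these three values of $m$, where $G$ belongs to the composition of pre- and post-relaxation. The polynomial $P=\det G$ has degree at most $k$, and $P(0)=1$. Interpolation gives

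$$
\begin{aligned}
1&=2P(\tfrac89)-P(\tfrac{16}9)&&\text{for }k=1,\\
1&=6P(\tfrac89)-8P(\tfrac43)+3P(\tfrac{16}9)&&\text{for }k=2.
\end{aligned}
$$

Hence $|P|\ge\varepsilon_k$ at one of these points, which proves part 2.

For part 1, only the upper bound remains. The spectrum is the same whether the sweep precedes or follows the correction, so we let it precede. At the base frequency $\boldsymbol\theta=0$, the restricted residual vanishes on the three nonconstant harmonics, and Theorem 3.1 applies.

Let $\boldsymbol\theta\ne0$. By Lemma 4.1, the range of the two-grid operator lies in the subspace $w_c=p_c$. On this subspace define the positive definite form

$$
\Phi=\varepsilon\|w_\perp\|^2+\|p_\perp\|^2+(1+\varepsilon)|w_c|^2+\|\zeta\|_N^2 .
$$

After relaxation, the vorticity is $q\zeta$ and $e=v-p$, where $v=qw$. In particular, $e_c=v_c-w_c=:z$.

The coefficients in (2.4) are constant, so (3.1) also holds for the parts orthogonal to $\psi$. These parts are unchanged by the correction. Lemma 4.1 now gives

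$$
\Phi_{\rm new}=\|v_\perp\|^2+\varepsilon\|p_\perp\|^2+(1+\varepsilon)|\gamma^Tq\zeta|^2+\|(I-\ell\ell^T)q\zeta-z\gamma\|_N^2 .
$$

Applying Lemma 4.4 and then Lemma 4.3, we obtain

$$
\Phi_{\rm new}\le\|v_\perp\|^2+\frac\varepsilon{1+\varepsilon}|z|^2+\varepsilon\|p_\perp\|^2+\varepsilon\|\zeta\|_N^2\le\varepsilon\Phi .
$$

Every eigenvalue therefore has modulus at most $\sqrt\varepsilon$. ∎

**Remark 4.1.** The lower bound for $k=2$ rests on a special property of the mass matrix. Its values of $m$ at $(\pi,\pi)$, $(\pi,0)$ and $(\frac\pi2,\frac\pi2)$ are exactly the three extremal points of the quadratic Chebyshev polynomial on $[\frac89,\frac{16}9]$.

### 4.4 Cost comparison

Table 1 counts stencil entries per cell, including residual evaluations. The counts are $10$ for $A$, $4$ for $B$ or $B^T$, $5$ for the pressure Laplacian, and $9$ for each scalar application of $Q$. In (3.2), $B^Tp$ is computed only once.

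**Table 1.** Mass-based schemes with standard coarsening.

| Relaxation | Type | Stencil entries | Smoothing factor | Optimum for the type |
|---|---|---|---|---|
| $Q$-$\sigma$-Uzawa [7] | $(1,0)$ | 36 | $0.577$ | $0.577$ |
| $Q$-DR [7] | $(1,1)$ | 58 | $0.333$ | $0.333$ |
| $Q$-IBSR [7] | $(2,0)$ | 62 | $0.333$ (reported) | $0.243$ |
| Two sweeps of $Q$-$\sigma$-Uzawa | $(2,0)$ | 72 | $0.333$ | $0.243$ |
| $\mathrm U_2$, see (3.2) | $(2,0)$ | 64 | $0.243$ | $0.243$ |

By this count, $\mathrm U_2$ has the largest value of $-\log\mu$ per stencil entry among the listed schemes.

## 5 Conclusion

The square root in Uzawa relaxation is forced by a determinant. Among the block schemes of Definition 2.1, the best smoothing factor is $\max\{\varepsilon_k,\sqrt{\varepsilon_{k+j}}\}$, and an explicit scheme attains it. A better Schur complement approximation in a single Uzawa sweep changes only the constant in front of the square root. For one or two applications of the mass matrix on a periodic grid of size divisible by four, the optimal smoothing factors $1/\sqrt3$ and $1/\sqrt{17}$ are also the optimal two-grid convergence factors with the standard transfers.

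The results are analytical, and we report no numerical experiments. The upper bound in Theorem 4.1 assumes an exact coarse solve. We make no claim about V-cycle convergence or no-slip boundaries.
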